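# ON SEGMENTED REGRESSION WITH AN UNKNOWN ERROR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the selection and location of the thresholds of a segmented linear regression when the law of the errors is unknown. The covariates are i.i.d., bounded, nondegenerate and independent of the errors, and bounds on the number of thresholds and on the size of the regression function are given. The errors may be any stationary ergodic process, with no moment or mixing condition. We construct a single estimator of the number of thresholds and give an information condition for its consistency that applies to every configuration of segments. In particular, it finds a fixed level shift occupying a polynomially small fraction $w$ of the sample once the Kullback–Leibler information of the shift exceeds $(1+\eta)\ln(1/w)$. Below $(1-\eta)\ln(1/w)$ the shift cannot be located consistently even if the error law is known. The relevant information is that of one error given all the others. At a jump, under a continuity condition, we also attain the limit distribution that is optimal when the error law is known, and obtain asymptotically exact confidence intervals for the threshold.

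**Key words and phrases:** Adaptation, detection boundary, ergodic errors, model selection, Pitman estimator, segmented multivariate regression.

## 1. Introduction

A response often depends on its covariates in one way while a certain covariate stays below a critical level, and in another way above it. Temperature plays this role in chemical processes, and dose does so in drug trials. The number of such levels is seldom known, and a narrow regime is easily confused with a few unusual errors. How unusual the errors can be depends on their distribution and, when data are collected over time, on their serial dependence. These too are seldom known.

Consider the model

$$Y_t=f(\mathbf x_t)+\epsilon_t,\qquad f(\mathbf x)=\mathbf x'\beta_i\ \text{ if } z\in(\tau_{i-1},\tau_i],\quad i=1,\dots,l+1, \tag{1.1}$$

for $t=1,\dots,n$, where $\mathbf x=(1,x_1,\dots,x_p)'$ and $z=x_1$. Liu, Wu and Zidek (1997), building on Yao (1988), estimate $l$ by least squares with a penalty of order $(\ln n)^{2+\delta}$. They prove consistency for i.i.d. errors with exponential tails. They argue that the right penalty depends on the error law and on the model, so that no criterion can be expected to be uniformly best. They leave open correlated errors and the limit distribution of the threshold estimates.

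We ask whether one criterion can do as well, for every error process, as a criterion designed with knowledge of that process.

Later work answers parts of this question. Bai and Perron (1998) and Gonzalo and Pitarakis (2002) develop least squares selection for time series. For Gaussian sequences, the sharp boundary for detecting an interval is found in Dümbgen and Spokoiny (2001) and Arias-Castro, Donoho and Huo (2005). Multiple changes are treated by Frick, Munk and Sieling (2014) for a known exponential family, and by Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) for sub-Gaussian errors.

For unknown independent noise, Cai, Jeng and Li (2012) obtain near-optimal detection from local medians. Arias-Castro, Castro, Tánczos and Wang (2018) show that a permutation scan matches the oracle in natural exponential families, for intervals much longer than $\ln^3n$. Hore and Ramdas (2026) give distribution-free lower confidence bounds for the number of changes.

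As for location, Chan (1993) derives the limit law of the least squares threshold. Efficiency belongs instead to Bayes estimators; see Ibragimov and Has'minskii (1981), Yu (2012) and, for a parametric model with correlated innovations, Chigansky and Kutoyants (2013). Yu (2015) attains this efficiency adaptively for independent observations with an unknown error density, which in his model may depend on the covariates.

To describe our answer, let $e_0$ be the two-sided sequence with a one at time zero and zeros elsewhere. Put

$$K(d)=\mathrm{KL}\{\text{law of }\epsilon+de_0\ \|\ \text{law of }\epsilon\},\qquad \epsilon=(\epsilon_t)_{t\in\mathbb Z}. \tag{1.2}$$

This is the information in a shift of one error when all the other errors are seen. It is the relevant quantity because the observations in a narrow segment are scattered in time. The advantage of two-sided conditioning appears in Hall and Jin (2010) for sparse signals in Gaussian noise, and in the erasure entropy of Verdú and Weissman (2008).

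We assume throughout that the covariates are i.i.d., bounded, nondegenerate and independent of the errors, and that bounds on $l$ and $|f|$ are given. For every stationary ergodic error process, one procedure then has the following properties.

1. It selects $l$ correctly under an explicit information condition on $f$ (Theorem 4.1). When $K$ is finite, continuous and given near zero by its Fisher approximation, it suffices that $nEK(f-g)\ge(1+\eta)\ln n$ for all $g$ with fewer thresholds.
2. For short level shifts, it reaches the exact boundary below which even a statistician who knows the error law cannot locate the segment (Theorems 4.2 and 4.3). For shifts of fixed size this needs no regularity of $K$.
3. At a jump, under a continuity condition, it estimates the threshold as efficiently as if the error law were known (Theorem 4.4).

The procedure is built to show that these bounds are attainable, and we make no claim for its computing cost or small sample behavior. Section 2 defines it and Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5.

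## 2. The Estimation Procedure

Let $(x_1,\dots,x_p)$ range over $[0,1]^p$. A function $g$ of the form in (1.1) is called *segmented*. Its thresholds are the points of $(0,1)$ at which its coefficient vector changes, and $l(g)$ is their number. For an interval $J$ of length $|J|$, let $\|g\|_J$ be the supremum of $|g|$ over the part of the cube where $z\in J$, and put $\|g\|=\|g\|_{[0,1]}$. We write $g_t=g(\mathbf x_t)$ and $\mathbf 1_J=\mathbf 1_{(z\in J)}$. The symbol $Eg$ denotes integration over the covariate law, even when $g$ depends on the data.

Given bounds $L$ and $B$, define the classes of segmented functions

$$\mathcal G=\{g:l(g)\le L,\ \|g\|\le B\},\qquad \mathcal U=\{u:l(u)\le4L,\ \|u\|\le4B+4\}.$$

The errors need not have a mean, so a constant can be moved freely between $f$ and $\epsilon$. We fix it by centring $f$, and take the truth to lie in $\mathcal F_n=\{f\in\mathcal G:|Ef|\le n^{-1/2}\}$. Set

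$$R=\exp\sqrt{\ln n},\qquad N=\lceil R^{10L+6}\rceil .$$

For a candidate $g$, let $r_t=Y_t-g_t$ for $1\le t\le n$, and $r_t=0$ otherwise. For any sequence $\omega$, write $\omega^{[t]}=(\omega_{t+j})_{j\in\mathbb Z}$.

Following the principle of Davies and Kovac (2001) and Frick, Munk and Sieling (2014), we choose the simplest candidate whose residuals pass certain tests. Our tests check that the residuals are independent of the covariates.

**Screening.** Let $\chi$ truncate at $\pm\ln n$, and let $\bar\chi=n^{-1}\sum_t\chi(r_t)$. A candidate $g\in\mathcal G$ passes the screen if $(\sum_t g_t)^2\le nR$ and

$$\Big[\sum_{t=1}^nu_t\{\chi(r_t)-\bar\chi\}\Big]^2\le R\Big(1+\sum_{t=1}^nu_t^2\Big)\quad\text{for all }u\in\mathcal U. \tag{2.1}$$

**The criterion.** Let $\mathcal D$ be the set of real trigonometric polynomials $\phi(d,\omega)$, with rational frequencies and coefficients, in a real variable $d$ and finitely many coordinates of $\omega$. Write $\phi(\omega)=\phi(0,\omega)$ and $\partial_j=\partial/\partial\omega_j$. Enumerate $\mathcal D$, starting with zero. Let $\mathcal D_n$ consist of those among the first $\ln n$ members that involve only coordinates $|j|\le\ln\ln n$ and are bounded, with their first derivatives, by $\ln\ln n$.

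For $0\le j\le\log_2n$, let $\mathcal V_j$ be the following finite set of functions $v$.

- Choose a *base interval* $(i2^{-j},(i+2)2^{-j}]\cap[0,1]$, where $0\le i<2^j$.
- Inside it choose at most $2L$ disjoint intervals $(s,s']$ whose endpoints are multiples of $2^{-j}/N$. Put $v=0$ off these intervals.
- On each $(s,s']$, let $v$ be a linear combination of $1,(z-s)/(s'-s),x_2,\dots,x_p$ with coefficients $m(2^j/n)^{1/2}/N$, for integers $|m|\le N^2$.

Then

$$\ln|\mathcal V_j|\le j\ln2+O(\sqrt{\ln n}). \tag{2.2}$$

The evidence that the residuals still contain the pattern $v$ is measured by

$$\Lambda_g(v,\phi)=\sum_{t=1}^n\Big[v_t\phi(v_t,r^{[t]})-\ln\frac1n\sum_{s=1}^n\exp\{v_t\phi(v_t,r^{[s]})\}\Big]. \tag{2.3}$$

We *accept* $g$ if it passes the screen and

$$\Lambda_g(v,\phi)\le\ln|\mathcal V_j|+2\ln R\quad\text{for all } j,\ v\in\mathcal V_j,\ \phi\in\mathcal D_n. \tag{2.4}$$

Let $\hat l$ be the least number of thresholds of an accepted candidate, with $\hat l=L+1$ if none is accepted. Let $\tilde f$ be any measurable choice of an accepted candidate with $\hat l$ thresholds. Denote its parameters by $\tilde\tau_j$ and $\tilde\beta_j$.

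**Refining a threshold.** Now let $r$ be the residuals of $\tilde f$. For real $d$ put

$$a(\phi)=\frac1n\sum_te^{\phi(r^{[t]})/2},\qquad b_d(\phi)=\frac1n\sum_te^{-\phi(r^{[t]}+de_0)/2}.$$

Let $\bar\phi_d$ be the average of the functions $\phi(\omega)$, $\phi\in\mathcal D_n$, with weights proportional to $n^{-a(\phi)-b_d(\phi)}$. Define

$$\hat\phi_d=\bar\phi_d+\ln\{b_d(\bar\phi_d)/a(\bar\phi_d)\}. \tag{2.5}$$

This estimates a log likelihood ratio, by means of the exponential loss (Friedman, Hastie and Tibshirani (2000)) and exponential weights (Catoni (2004)). For observations with $|z_t-\tilde\tau_j|\le n^{-3/4}$, put

$$\hat d_t=\mathbf x_t'(\tilde\beta_{j+1}-\tilde\beta_j),\qquad \hat\ell_t=\hat\phi_{\hat d_t}\big(r^{[t]}+\mathbf 1_{(z_t>\tilde\tau_j)}\hat d_te_0\big).$$

Let $\hat\Pi_j$ be the distribution on $\{s:|s-\tilde\tau_j|\le n^{-3/4}\}$ with density proportional to $\exp\sum_{z_t>s}\hat\ell_t$, the sum being over these observations. Our threshold estimate $\hat\tau_j$ is the mean of $\hat\Pi_j$.

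## 3. Examples

For stationary errors and $\phi\in\mathcal D$, define

$$q_\phi(d)=d^{-2}\big[d\,E\phi(d,\epsilon+de_0)-\ln Ee^{d\phi(d,\epsilon)}\big].$$

This extends smoothly to $q_\phi(0)=E\partial_0\phi(\epsilon)-\frac12\mathrm{Var}\,\phi(\epsilon)$. Put $\kappa=\sup_{\phi\in\mathcal D}q_\phi$.

Under any finite measure, every bounded measurable function is a bounded almost everywhere limit of members of $\mathcal D$. The formula $\mathrm{KL}(P_1\|P_0)=\sup_\psi\{E_1\psi-\ln E_0e^\psi\}$ of Donsker and Varadhan (1975) therefore gives

$$\kappa(d)=K(d)/d^2\quad(d\ne0),\qquad \kappa(0)=I/2 .$$

The second equation defines $I$. It is the Fisher information of $\epsilon_0$ given the other errors, in the variational form of Huber (1964).

The function $\kappa$ is lower semicontinuous and may be infinite. It is strictly positive, as is seen by taking for $\phi$ a small multiple of $\sin(s\omega_0)$ or $\cos(s\omega_0)$.

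By Theorem 4.3, the shortest segment with level shift $d$ that can be found holds about $\ln n/K(d)$ observations. Some values follow.

| Errors | $K(d)$ |
|---|---|
| i.i.d. standard normal | $d^2/2$ |
| i.i.d. standard double exponential | $\lvert d\rvert+e^{-\lvert d\rvert}-1$ |
| i.i.d. standard Cauchy | $\ln(1+d^2/4)$ |
| Gaussian, $\mathrm{Var}(\epsilon_0\mid\epsilon_t,\,t\ne0)=\sigma_*^2>0$ | $d^2/(2\sigma_*^2)$ |
| Bounded, or Gaussian with $\sigma_*=0$ | $\infty$ for $d\ne0$ |

In the first four rows $\kappa$ is finite and continuous.

With double exponential errors, isolating the largest error lowers a residual sum of squares by about $\ln^2n$. This is why least squares needs a penalty of that order. The table shows that order $\ln n$ observations suffice to reveal a segment, even with Cauchy errors.

Serial dependence cannot lower $K$ below its value for independent errors with the same marginal law. For a Gaussian first order autoregression with unit variance and coefficient $0.9$, we have $\sigma_*^2=0.19/1.81$. The shortest segment is then about one tenth as long as under independence.

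## 4. Asymptotic Properties of the Estimates

**Assumption 4.1.** The $\mathbf x_t$ are i.i.d. and independent of the errors. The variable $z$ has a continuous positive density $\mu$ on $[0,1]$. The smallest eigenvalue of the conditional covariance matrix of $(x_2,\dots,x_p)$ given $z$ is bounded away from zero.

**Assumption 4.2.** The errors form a strictly stationary ergodic process whose law does not depend on $n$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds.*

(i) *For arbitrary errors, $P_f\{\hat l>l(f)\}\le e^{-\sqrt{\ln n}}$ for all $f\in\mathcal F_n$ and $n\ge n_0$, where $n_0$ does not depend on the errors.*

(ii) *Suppose also Assumption 4.2. Fix $\eta\in(0,1)$ and a continuous real function $q$ with $0\le q\le\kappa$. Then $P_f\{\hat l=l(f)\}\to1$, uniformly over the $f\in\mathcal F_n$ that satisfy*

$$(1-\eta)\,nE\big[(f-g)^2q(f-g)\big]\ \ge\ \ln\frac1{|J|}+(\ln n)^{2/3} \tag{4.1}$$

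*for every interval $J$ and every segmented $g$ with $l(g)<l(f)$, $\|g\|\le B+1$ and $g=f$ off $J$.*

Condition (4.1) asks that every local simplification of $f$ lose more information than is needed to say where it was made. The segments may be short or clustered, the changes may be small, and $f$ may be continuous or discontinuous at each threshold.

**Corollary 4.1.** *Under Assumptions 4.1 and 4.2, let $\kappa$ be finite and continuous, and put*

$$\mathcal K_n(f)=n\inf\{EK(f-g):\ l(g)<l(f),\ \|g\|\le B+1\}.$$

*For each $\eta>0$, $\hat l$ is consistent uniformly over $\{f\in\mathcal F_n:\mathcal K_n(f)\ge(1+\eta)\ln n\}$.*

Next we give a converse.

**Theorem 4.2.** *Suppose Assumptions 4.1 and 4.2 hold, and let $f_0$ be segmented. For each $n$, let $\Delta_1,\dots,\Delta_M$ be segmented functions that vanish off disjoint intervals of probability $w$, with all $\Delta_i(\mathbf x)$ having the same law. Assume $w\to0$, $\liminf Mw>0$ and, for some $\eta\in(0,1)$,*

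$$nEK(\Delta_1)\le(1-\eta)\ln(1/w).$$

*Put $f_i=f_0+\Delta_i-E\Delta_i$.*

(i) *Let $\check l$ be any estimator with $P_{f_0}\{\check l>l(f_0)\}\to0$ uniformly over stationary ergodic error laws. Then $\liminf\max_iP_{f_i}\{\check l\le l(f_0)\}\ge\eta$.*

(ii) *For any test of $i\le M/3$ against $i>2M/3$, the two maximal error probabilities sum to at least $\eta-o(1)$. The test may use $f_0$, the $\Delta_i$ and the laws of the errors and covariates.*

The two bounds meet. Fix a centred segmented $f_0$ with $l(f_0)\le L-2$, and a closed interval $U$ in the interior of one of its segments. Fix a nonzero affine function $D$ with $\|f_0\|+\|D\|<B$ such that $D(\mathbf x)$ is independent of $z$. A constant $D$ has this independence under every design. Consider

$$f=f_0+s_nD\mathbf 1_J-E[s_nD\mathbf 1_J],\qquad J\subset U,\quad P(z\in J)=w_n, \tag{4.2}$$

where $w_n\le n^{-a}$ for some $a>0$, and

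$$nw_ns_n^2/\ln(1/w_n)\to\theta\in(0,\infty).$$

We treat two cases. If $s_n\equiv1$, put $\mathcal I=EK(D)$. If $s_n\to0$, put $\mathcal I=I\,ED^2/2$.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold in model* (4.2).

(i) *If $\theta\mathcal I>1$, then with probability tending to one, uniformly in $J$, we have $\hat l=l(f_0)+2$ and two thresholds of $\tilde f$ lie within $o(1)$ of $J$.*

(ii) *Suppose $\theta\mathcal I<1$ and, in the case $s_n\to0$, that $\kappa$ is continuous at zero. Then no estimator of the kind in Theorem 4.2(i) is consistent uniformly in $J$. Moreover, no procedure locates $J$ to within $o_p(1)$ uniformly in $J$, even if the error law is known.*

**Remark.** When $s_n\equiv1$ and $\kappa$ is finite and continuous, the proof also gives $\mathcal K_n(f)\sim\theta\mathcal I\ln n$. So the constant one in Corollary 4.1 cannot be lowered when $L\ge2$. We do not claim that (4.1) is necessary for each individual configuration.

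We turn to the location of a jump. Fix a centred $f\in\mathcal G$ with $\|f\|<B$, and let $\tau=\tau_j$ and $\delta=\beta_{j+1}-\beta_j$. Let $d$ have the conditional law of $\mathbf x'\delta$ given $z$, independently of $\epsilon$. Let $P_0^z$ be the law of $(d,\epsilon)$ and $P_1^z$ the law of $(d,\epsilon+de_0)$. Their Hellinger affinity is $\rho(z)=\int(dP_0^z\,dP_1^z)^{1/2}$.

**Assumption 4.3.** The conditional law of $\mathbf x$ given $z$ is weakly continuous at $\tau$, $P(\mathbf x'\delta\ne0\mid z=\tau)>0$, and $\rho$ is continuous at $\tau$.

**Remark.** The last requirement follows from the first if $\epsilon_0$ has a conditional density given the other errors, because translation is continuous in $L^1$. It holds for all errors if $\mathbf x'\delta$ is independent of $z$.

Let $\lambda=dP_1^\tau/dP_0^\tau\in[0,\infty]$. Take a Poisson process of rate $\mu(\tau)$ on the line. Mark its points independently, from $P_0^\tau$ on the negative axis and from $P_1^\tau$ on the positive axis. For $y\ge0$, let $Z(y)$ be the product of $1/\lambda$ over the marks in $(0,y]$. For $y<0$, let it be the product of $\lambda$ over the marks in $(y,0]$. Put

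$$\zeta=\int yZ(y)\,dy\Big/\int Z(y)\,dy .$$

**Theorem 4.4.** *Suppose Assumptions 4.1–4.3 hold. Let $P_\vartheta$ refer to the model with $\tau_j$ moved to $\tau_n=\tau+\vartheta/n$.*

(i) *Under $P_\vartheta$, for each fixed $\vartheta$, $n(\hat\tau_j-\tau_n)$ converges in distribution to $\zeta$. The interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\Pi_j$ covers $\tau_n$ with probability tending to $1-\alpha$.*

(ii) *Every estimator $\check\tau$, even one that uses the error law and all other parameters, satisfies*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta|\le A}E_\vartheta\{n(\check\tau-\tau_n)\}^2\ge E\zeta^2 .$$

## 5. Proofs

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. We extend the covariates to a two-sided i.i.d. sequence.

For an affine $u$ and adjacent intervals $J$ and $J'$,

$$|J|\,\|u\|_J^2\le CE[u^2\mathbf 1_J],\qquad \|u\|_{J'}\le(1+2|J'|/|J|)\,\|u\|_J. \tag{5.1}$$

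For the first inequality, the conditional variance of $u$ given $z$ bounds the coefficients of $x_2,\dots,x_p$. What remains is linear in $z$, and its mean square on $J$ is comparable to its squared supremum. The second inequality is linear extrapolation.

One consequence will be used twice. Suppose $f$ has a fixed nonzero coefficient change at a threshold, between segments whose lengths are bounded below. Then

$$nE(f-g)^2\le CR\ \Longrightarrow\ g\text{ has a threshold within }C'(R/n)^{1/3}\text{ of it.} \tag{5.2}$$

Indeed, if $g$ has none within $\varepsilon$, the two affine forms of $f-g$ on either side differ by a fixed vector. So (5.1) gives $E(f-g)^2\ge\varepsilon^3/C$.

The proof of Theorem 4.1 rests on three lemmas and a proposition.

**Lemma 5.1.** *Fix a Lipschitz function $F$ on $[-4B-4,4B+4]^2$, an integer $j$ and constants $|a_t|\le1$. For $u,u'\in\mathcal U$, put $W_t=F(u_t,u'_{t+j})$ and $V=nEW_1^2$. With probability at least $1-n^{-3}$, for all $u,u'\in\mathcal U$,*

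$$\Big|\sum_{t=1}^na_t(W_t-EW_t)\Big|\le\begin{cases}C(\sqrt{V\ln n}+\ln n)&\text{always},\\ C\sqrt{\ln n}&\text{if }V\le1/R.\end{cases}$$

*The constant does not depend on the $a_t$.*

**Proof.** Divide $[0,1]$ into cells of length $n^{-3}$. For a member of $\mathcal U$, record the cells that contain its thresholds. Elsewhere its coefficients are $O(n^3)$, and we record them to accuracy $n^{-3}$. This splits $\mathcal U^2$ into $n^C$ classes.

If $W^0$ is a representative of a class, then throughout that class $|W_t-W_t^0|\le\Xi_t$. Here $\Xi_t\le C$ is a function of $(\mathbf x_t,\mathbf x_{t+j})$ with $E\Xi_t\le Cn^{-3}$. In particular $nE(W_1^0)^2\le2V+Cn^{-2}$.

The indices split into two sets, within each of which the pairs $(\mathbf x_t,\mathbf x_{t+j})$ are independent. For a sum $\Sigma$ of independent centred variables bounded by $b$, with variance at most $V$, the inequalities of Bennett (1962) give

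$$P(|\Sigma|>y)\le2\min\big\{e^{-y^2/(2V+by)},\ (eV/(by))^{y/b}\big\}.$$

Apply these to $a_tW_t^0$ and to $\Xi_t$, and sum over the classes. For the second assertion, note that $V\le3/R$ and $y=C\sqrt{\ln n}$ make the second bound smaller than any prescribed power of $1/n$ when $C$ is large. ∎

Taking $W_t=u_t^2$ shows that, for a fixed set $A$ of at least $n/2$ indices, with probability at least $1-n^{-3}$,

$$\frac n4Eu^2-C\ln n\le\sum_{t\in A}u_t^2\le2nEu^2+C\ln n\quad\text{for all }u\in\mathcal U. \tag{5.3}$$

**Lemma 5.2.** (i) *For arbitrary errors, $f\in\mathcal F_n$ passes the screen with probability at least $1-Cn^{-2}$.*

(ii) *Under Assumption 4.2, with probability tending to one uniformly in $f\in\mathcal F_n$, every $g$ that passes the screen satisfies $nE(f-g)^2\le CR$.*

**Proof.** Condition on the errors. For $|c|\le2B$, the centred values of $\chi(\epsilon_t+c)$ sum to zero and are bounded by $2\ln n$. Use them as weights in Lemma 5.1, for $c$ on a grid of mesh $1/n$, and apply (5.3). Moving $c$ to the grid changes the sums by $O(1)$.

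So with probability at least $1-Cn^{-2}$, (2.1) holds for $r_t=\epsilon_t+c$ and all $|c|\le2B$, even with $C\ln^4n$ in place of $R$. Lemma 5.1 also gives $(\sum f_t)^2\le Cn\ln n$. This proves (i).

For (ii), put $H=f-g$, so that $r_t=\epsilon_t+H_t$. Choose $|c|\le2B$ with $\sum\chi(\epsilon_t+c)=\sum\chi(r_t)$, and let $u=H-c\in\mathcal U$. By stationarity, the set $A=\{t:|\epsilon_t|\le\ln n-2B\}$ has at least $n/2$ elements with probability tending to one.

Since $\chi$ is nondecreasing, and (2.1) holds for both sequences,

$$\sum_{t\in A}u_t^2\le\sum_tu_t\{\chi(r_t)-\chi(\epsilon_t+c)\}\le2\Big\{R\Big(1+\sum_tu_t^2\Big)\Big\}^{1/2}.$$

By (5.3), both $nEu^2$ and $\sum u_t^2$ are at most $CR$. Finally, $n|c|\le|\sum f_t|+|\sum g_t|+|\sum u_t|\le C\sqrt{nR}$. ∎

Call $u$ *balanced on $J$* if it vanishes off $J$, and $J$ splits into at most $2L$ intervals on each of which $u$ is affine, with neighboring lengths differing by a factor of at most $R^5$. The next lemma shows that any underfit contains, approximately, a balanced underfit. For this reason only one location has to be paid for in (4.1).

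**Lemma 5.3.** *Let $f\in\mathcal G$, $l(g)<l(f)$, $\|g\|\le B+\frac12$ and $nE(f-g)^2\le CR$. Then there are a segmented $g'$, an interval $J$ and a set $G\subset[0,1]$ such that:*

- *$l(g')<l(f)$ and $\|g'\|\le B+1$;*
- *$f-g'$ is balanced on $J$, and the closure of $J$ contains a threshold of $f$;*
- *$nE\{(f-g')-(f-g)\mathbf 1_G\}^2\le C'R^{-4}$.*

**Proof.** Let $S$ be the set of thresholds of $f$. We modify $g$ in steps. We maintain a set $T$, with $|T|<|S|$, that contains the thresholds of $g$. We also maintain an interval $J$, made of cells cut out by $S\cup T$, off which $g=f$. Initially $J=[0,1]$, which has at most $2L$ cells.

Suppose $J$ contains a cell $J_1=(\sigma',\sigma]$ and its right neighbor $J_2$, with $|J_2|>R^5|J_1|$. The mirror case is the same. Let $F^*$ denote $F$ with its formula on $J_2$ continued over $J_1$. Let $[F_1,F_2]_s$ equal $F_1$ to the left of $s$ and $F_2$ to the right. The possible replacements for $g$ are these.

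| $\sigma$ lies in | $\sigma'$ lies in | Replacement |
|---|---|---|
| $S\setminus T$ | $S\cup\{0\}$ | $f^*$ |
| $T\setminus S$ | $T\cup\{0\}$ | $g^*$ |
| $S\cap T$ | anywhere | $[g,f]_\sigma$ or $[f,g]_\sigma$ |
| $S\setminus T$ | $T\setminus S$ | $[g,f^*]_{\sigma'}$ or $[f,g]_\sigma$ |
| $T\setminus S$ | $S\setminus T$ | $[g,f]_\sigma$ or $[f,g^*]_{\sigma'}$ |

In the first row the new $T$ is $S\setminus\{\sigma\}$ and the new $J$ is $J_1$. In the second row the new $T$ is $T\setminus\{\sigma\}$, and $J$ is kept.

In the other rows the two options have their thresholds in $T_{\le\sigma}\cup S_{>\sigma}$ and $S_{\le\sigma}\cup T_{>\sigma}$ respectively. These sets have $|S|+|T|$ elements in total. So one of them has fewer than $|S|$, and we choose it. The new $J$ is the part of the old one to the left of $\sigma$ for the first option, and to the right of the splicing point for the second.

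In every case $J$ loses a cell, by removal or by the merging of $J_1$ with $J_2$.

Let $\ell$ be the affine form of $f-g$ on $J_2$. In every case the new difference equals $(f-g)\mathbf 1_G$ for some set $G$, plus $0$ or $\pm\ell\mathbf 1_{J_1}$. This uses the absence of a threshold of $g$ at $\sigma$ in rows one and four, and of $f$ in rows two and five. By (5.1),

$$nE[\ell^2\mathbf 1_{J_1}]\le CR^{-5}\,nE[\ell^2\mathbf 1_{J_2}]\le CR^{-4}.$$

Also, the bound on $\|g\|$ grows by a factor of at most $1+2R^{-5}$.

After at most $2L$ steps the difference is balanced. Intersecting the sets $G$ and adding the errors gives the last assertion. The closure of $J$ meets $S$, since otherwise $g'$ would have every threshold of $f$. ∎

**Proposition 5.1.** *Suppose Assumptions 4.1 and 4.2 hold. Fix $C_0$, and fix $q$ and $\eta$ as in Theorem 4.1. With probability tending to one, uniformly in $f\in\mathcal F_n$, the following holds for every accepted $g$.*

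*Put $h=f-g-E(f-g)$. Let $u$ be balanced on an interval $J$ whose closure contains a threshold of $f$. Suppose $\|u\|\le2B+1$ and $nE(u-h\mathbf 1_G)^2\le C_0R^{-4}$ for some set $G$. Then*

$$(1-\eta)\,nE[u^2q(u)]<\ln(1/|J|)+(\ln n)^{2/3}. \tag{5.4}$$

**Proof.** If $|J|<1/n$, the left side is bounded, so assume $|J|\ge1/n$. Put $c=E(f-g)$. By Lemma 5.2, the quantities $nc^2$, $nEh^2$ and $nEu^2$ are at most $CR$.

*Step 1: choice of $\phi$.* At each $d$ with $|d|\le2B+2$, some $q_\phi$ exceeds $(1-\eta/2)q$, because $\kappa>0$ and $\kappa\ge q$. The inequality persists in a neighborhood of $d$.

For fixed $d$, $q_\phi(d)$ is a concave functional of $\phi(d,\cdot)$. So finitely many such functions can be joined by a partition of unity in $d$. Approximate the partition uniformly by trigonometric polynomials. We obtain one $\phi\in\mathcal D$ with

$$q_\phi>(1-\eta/2)q\ge0\quad\text{on }[-2B-2,2B+2].$$

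It belongs to $\mathcal D_n$ for large $n$. Put $k(d)=d^2q_\phi(d)$. On this range $k(d)\ge d^2/C$ and $|k'(d)|\le C|d|$.

*Step 2: choice of $v$.* Take $j$ with $2^{-j-1}<|J|\le2^{-j}$, and a base interval containing $J$. The cells of $u$ have length at least $|J|/(2LR^{10L})$. So (5.1) gives $\|u\|^2\le CR^{10L+1}2^j/n$.

Shrink each cell to grid points and round the coefficients. This gives $v\in\mathcal V_j\cap\mathcal U$ with $\|v\|\le2B+2$ and $nE(v-u)^2\le CR^{-5}$. Apply the Cauchy–Schwarz inequality, for the second bound separately on $G$ and its complement, to get

$$nE|k(v)-k(u)|\le CR^{-3/2},\qquad nE\,|v|\,|h-v|\le CR^{-3/2}. \tag{5.5}$$

The closure of the base interval contains a threshold of $f$. So $v$ lies in a nonrandom set $\mathcal V(f)$ of at most $\exp(C\sqrt{\ln n})$ functions, each bounded by $2B+2$.

*Step 3: an ideal statistic.* Define

$$\Lambda^*(v)=\sum_t\Big[v_t\phi(v_t,\epsilon^{[t]}+v_te_0)-\ln\frac1n\sum_s\exp\{v_t\phi(v_t,\epsilon^{[s]})\}\Big].$$

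Given $\epsilon$, its terms are independent and bounded by $C|v_t|$. Its conditional mean is $nEk_n(v)$, where $k_n$ is $k$ with expectations over $\epsilon$ replaced by time averages.

By the ergodic theorem and equicontinuity, $k_n''\to k''$ uniformly on compact sets, almost surely. Both functions vanish at zero with their first derivatives. Hence $k_n/k\to1$ uniformly on our range.

The conditional variance is at most $CnEk(v)$. So the first inequality quoted in Lemma 5.1 shows that, with probability tending to one,

$$\Lambda^*(v)\ge(1-\eta/2)\,nEk(v)-C\sqrt{\ln n}\quad\text{for all }v\in\mathcal V(f). \tag{5.6}$$

*Step 4: comparison with the actual statistic.* We show that, uniformly,

$$|\Lambda_g(v,\phi)-\Lambda^*(v)|\le C\sqrt{\ln n}. \tag{5.7}$$

At a cost of $O(1)$ we may take $r_t=\epsilon_t+c+h_t$ for all integers $t$. Let $i$ range over the finitely many coordinates on which $\phi$ depends, and put

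$$\dot\phi_{ti}=\partial_i\phi(0,\epsilon^{[t]}),\quad \dot\phi_t=\sum_i\dot\phi_{ti},\quad \dot\phi=\frac1n\sum_t\dot\phi_t,\quad m_t=|c|+\sum_{i\ne0}|h_{t+i}| .$$

By (5.3), $\sum v_t^2$ and $\sum h_t^2$ are at most $CR$. Taylor's formula gives

$$\begin{aligned}v_t\{\phi(v_t,r^{[t]})-\phi(v_t,\epsilon^{[t]}+v_te_0)\}={}&cv_t\dot\phi_t+\sum_{i\ne0}\dot\phi_{ti}v_th_{t+i}\\&+O\big(|v_t||h_t-v_t|+v_t^2m_t+|v_t|m_t^2\big).\end{aligned}$$

Given $\epsilon$, apply the second bound of Lemma 5.1 to the sums over $t$ of the following terms.

- The term $|v_t||h_t-v_t|$. Its total mean and its $V$ are $O(R^{-3/2})$, by (5.5).
- The terms $\dot\phi_{ti}v_th_{t+i}$ with $i\ne0$. They have mean zero, since $Eh=0$, and $V\le CR^2/n$.
- The terms $v_t^2|h_{t+i}|$ and $|v_t|h_{t+i}^2$ with $i\ne0$. Their total means and their $V$ are $O(R^{3/2}n^{-1/2})$.

The remainder terms involving $c$ sum to $O(R^{3/2}n^{-1/2})$. Thus the first parts of $\Lambda_g$ and $\Lambda^*$ differ by $c\sum_tv_t\dot\phi_t+O(\sqrt{\ln n})$.

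The logarithmic parts differ by $\sum_t\gamma(v_t)$, where

$$\gamma(d)=\ln\sum_se^{d\phi(d,r^{[s]})}-\ln\sum_se^{d\phi(d,\epsilon^{[s]})}.$$

Here $\gamma(0)=0$. Also $|\gamma''|\le C\sqrt{R/n}$ on our range, since that is the order of the average of $|c+h_s|$. By Taylor's formula and Lemma 5.1,

$$\gamma'(0)=c\dot\phi+\frac1n\sum_{s,i}\dot\phi_{si}h_{s+i}+O(R/n)=c\dot\phi+O(R/n).$$

Therefore $\sum_t\gamma(v_t)=c\dot\phi\sum_tv_t+o(1)$.

It remains to bound $c\sum_tv_t(\dot\phi_t-\dot\phi)$. Its weights sum to zero, so Lemma 5.1 bounds it by $C|c|\sqrt{R\ln n}=o(1)$. This proves (5.7).

Since $g$ is accepted, (2.2) and (2.4) give $\Lambda_g(v,\phi)\le\ln(1/|J|)+C\sqrt{\ln n}$. Together with (5.5)–(5.7), this yields (5.4). ∎

**Proof of Theorem 4.1.** (i) Take $g=f$ and condition on the errors, so that $r$ is fixed. Then $\exp\Lambda_f(v,\phi)$ is a product of independent factors. Their means are

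$$E\left[\frac{\exp\{v\phi(v,r^{[t]})\}}{n^{-1}\sum_s\exp\{v\phi(v,r^{[s]})\}}\right],\qquad t=1,\dots,n,$$

where $v=v(\mathbf x)$. These numbers have arithmetic mean one, so their product is at most one.

By Markov's inequality, (2.4) fails with probability at most $(1+\log_2n)(\ln n)/R^2$. With Lemma 5.2(i), $f$ is accepted with probability at least $1-1/R$.

(ii) Suppose an accepted $g$ has $l(g)<l(f)$. On the event of Lemma 5.2(ii), apply Lemma 5.3 to $g+E(f-g)$. The resulting $u=f-g'$ meets the conditions of Proposition 5.1, and (5.4) contradicts (4.1) for $g'$. ∎

**Proof of Corollary 4.1.** For $g$ and $J$ as in (4.1), we have $\ln n\le nEK(f-g)\le Cn|J|$. Hence $|J|\ge1/n$, and (4.1) holds with $q=\kappa$ and a smaller $\eta$. ∎

**Proof of Theorem 4.2.** Put $V_t=Y_t-f_0(\mathbf x_t)+E\Delta_1$. Under $f_i$ we have $V_t=\epsilon_t+\Delta_i(\mathbf x_t)$, so the law of $V=(V_1,\dots,V_n)$ does not depend on $i$.

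Let $\mathbb Q$ give $V$ this law and make it independent of the covariates. Under $\mathbb Q$ the data follow model $f_0$, with errors equal to $\epsilon$ plus an independent i.i.d. sequence. These errors are stationary and ergodic.

Write $X_t=\Delta_i(\mathbf x_t)$, and let $\mathrm{MI}$ denote mutual information under $f_i$. The $X_t$ are independent, so the chain rule gives

$$\begin{aligned}\mathrm{MI}(X;V)&\le\sum_t\mathrm{MI}\big(X_t;\,V,(X_s)_{s\ne t}\big)\\&=\sum_t\mathrm{MI}\big(X_t;\,(\epsilon_s+X_t\mathbf 1_{(s=t)})_{s\le n}\big)\le nEK(\Delta_1).\end{aligned}$$

The last step uses the fact that mutual information is at most the mean divergence of the conditional laws from any fixed law.

Hence $P_{f_i}$ has a density $\lambda_i=\lambda(X,V)$ with respect to $\mathbb Q$, and the function $\lambda$ is the same for every $i$. Moreover $E_{f_i}(\ln\lambda_i)_+\le nEK(\Delta_1)+1$. Put

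$$\gamma=\ln(1/w)-\sqrt{\ln(1/w)},\qquad\tilde\lambda_i=\lambda_i\mathbf 1_{(\ln\lambda_i\le\gamma)},\qquad m(V)=E_{\mathbb Q}(\tilde\lambda_i\mid V).$$

Then $m\le1$, and Markov's inequality gives $E_{\mathbb Q}m=P_{f_i}(\ln\lambda_i\le\gamma)\ge\eta-o(1)$.

For $i\ne k$, the maximal correlation of $\Delta_i(\mathbf x)$ and $\Delta_k(\mathbf x)$ is at most $w/(1-w)$. To see this, subtract constants so that two given functions of them vanish at zero. Their product is then zero, and each has squared mean at most $w/(1-w)$ times its variance.

By Witsenhausen (1975), two vectors formed from i.i.d. pairs have the same maximal correlation as a single pair. So for any set $A$ of at least $M/4$ indices,

$$\mathrm{Var}_{\mathbb Q}\Big(\frac1{|A|}\sum_{i\in A}\tilde\lambda_i\ \Big|\ V\Big)\le\Big(\frac4M+\frac w{1-w}\Big)e^\gamma\to0 .$$

Consequently, uniformly over events $\Omega$,

$$\frac1{|A|}\sum_{i\in A}P_{f_i}(\Omega)\ge E_{\mathbb Q}[m\mathbf 1_\Omega]-o(1).$$

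For (i), take $\Omega=\{\check l\le l(f_0)\}$, whose $\mathbb Q$-probability tends to one. For (ii), apply the bound to the rejection region with the first third of the indices, and to its complement with the last third. Then add. ∎

**Proof of Theorem 4.3.** Part (ii) follows from Theorem 4.2, on filling $U$ from left to right with intervals of probability $w_n$.

For (i), fix a small $\varepsilon>0$ and let $J^\varepsilon$ be the $\varepsilon$-neighborhood of $J$. Suppose $nE(f-g)^2\le CR$ and $g$ has at most one threshold in $J^\varepsilon$. Every segment of $g$ that meets $J$ then covers a component of $J^\varepsilon\setminus J$. Applying (5.1) on that component gives

$$\|f-g-s_nD\|_J\le C\sqrt{R/n}. \tag{5.8}$$

If such a $g$ were accepted, Proposition 5.1 would apply with $u=s_nD\mathbf 1_J$ and $G=J$, because $Rw_n=o(R^{-4})$. It would give

$$(1-\eta)\,\theta\,E[D^2q(s_nD)]\le1+o(1).$$

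But $\kappa$ is the increasing limit of finite maxima of the $q_\phi$, and $\theta\mathcal I>1$. So $q$ and $\eta$ can be fixed in advance to violate this bound.

Thus, with probability tending to one, every accepted $g$ has two thresholds in $J^\varepsilon$. By (5.2) it also has one near each threshold of $f_0$. Theorem 4.1(i) completes the proof. ∎

For the remark after Theorem 4.3, suppose $l(g)<l(f)$, $\|g\|\le B+1$ and $nEK(f-g)\le C\ln n$. Since $\kappa$ is bounded below on compact sets, (5.2) and (5.8) apply. They give $nEK(f-g)\ge(\theta\mathcal I-o(1))\ln n$. This value is attained by $g=f-D\mathbf 1_J$.

One more lemma is needed for Theorem 4.4. For laws $P_0,P_1$ with densities $p_0,p_1$ and affinity $\rho$, put

$$\mathcal M(\Phi)=E_0e^{\Phi/2}+E_1e^{-\Phi/2}.$$

**Lemma 5.4.** *The infimum of $\mathcal M$ over bounded $\Phi$ is $2\rho$. If $\mathcal M(\Phi)\le2\rho+\eta$ with $\eta\le1$, then for every $A>0$,*

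$$\int_{\Phi\ge-A}|p_0-e^{-\Phi}p_1|\le e^{A/2}\sqrt{6\eta},\qquad P_1(\Phi<-A)\le3e^{-A/2}.$$

*The same holds with $p_0,p_1$ interchanged and $\Phi$ replaced by $-\Phi$.*

**Proof.** Truncating $\ln(p_1/p_0)$ at $\pm A$ gives $\mathcal M\le2\rho+4e^{-A/2}$. Conversely,

$$\mathcal M(\Phi)-2\rho=\int\big(\sqrt{p_0}\,e^{\Phi/4}-\sqrt{p_1}\,e^{-\Phi/4}\big)^2 .$$

If this is at most $\eta$, then $\mathcal M(\Phi)\le3$, and the Cauchy–Schwarz inequality gives $\int|p_0e^{\Phi/2}-p_1e^{-\Phi/2}|\le\sqrt{6\eta}$. Multiplying the integrand by $e^{-\Phi/2}$ gives the first bound. The second is Markov's inequality. ∎

**Proof of Theorem 4.4.** We work under $P_\vartheta$, and $f$ now denotes the regression function with threshold $\tau_n$. Note that $\rho(\tau)<1$, because a nonzero shift changes the law of $\epsilon_0$.

*Step 1: replacing residuals by errors.* Use Theorem 4.1(i), Lemma 5.2, (5.1) and (5.2). With probability tending to one, $\hat l=l(f)$, the thresholds of $\tilde f$ are within $C(R/n)^{1/3}$ of the true ones, and its coefficients are within $C\sqrt{R/n}$. Since $E[(\mathbf x'\delta)^2\mid z]$ is bounded below near $\tau$, we also have $|\tilde\tau_j-\tau_n|\le CR/n$.

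Write $\hat\phi_d[\omega]$ for (2.5) computed from a sequence $\omega$. Changing every exponent $a(\phi)+b_d(\phi)$ by at most $\varepsilon$ changes the weights by at most $2\varepsilon\ln n$ in total. The bounds defining $\mathcal D_n$ therefore give

$$\sup\big|\hat\phi_d[\omega]-\hat\phi_{d'}[\omega']\big|\le(\ln n)^C\Big\{|d-d'|+\frac1n\sum_t\min(1,|\omega_t-\omega'_t|)\Big\}, \tag{5.9}$$

where $t$ runs over the coordinates used.

Call an observation *local* if $|z_t-\tau_n|\le2n^{-3/4}$. There are $O_p(n^{1/4})$ of these. By a union bound, with probability tending to one, no local observation is within $\ln\ln n$ time steps of either end of the sample. Nor is any within that distance of another observation whose $z$ lies within $n^{-0.3}$ of a true threshold. So all their time neighbors satisfy $|r_s-\epsilon_s|\le C\sqrt{R/n}$.

Put $d_t=\mathbf x_t'\delta$ and

$$\ell_t^*=\hat\phi_{d_t}[\epsilon]\big(\epsilon^{[t]}+\mathbf 1_{(z_t>\tau_n)}d_te_0\big).$$

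By (5.3) and (5.9), $|\hat\ell_t-\ell_t^*|\le n^{-1/2+o(1)}$ uniformly. The total error is $o_p(1)$, so we may replace $\hat\ell_t$ by $\ell_t^*$.

Number the local observations in order of $z$, with $i=1,2,\dots$ to the right of $\tau_n$ and $i=0,-1,\dots$ to the left. Let $y_i=n(z_{(i)}-\tau_n)$. Given the ordered $z$ values, the $d_i$ are independent with their conditional laws. The times $t_i$ are a uniform sample without replacement, independent of the $d_i$ and of $\epsilon$. Except on an event of probability $O(n^{-1/2})$, they can be coupled with i.i.d. uniform times.

Below we treat $i\ge1$. The other side is symmetric.

*Step 2: the fitted loss and the tails.* Compute $a$ and $b_d$ from $\epsilon$. The exponentially weighted average of $a(\phi)+b_d(\phi)$ exceeds its minimum by at most $\ln|\mathcal D_n|/\ln n$. By convexity and (2.5),

$$a(\hat\phi_d)=b_d(\hat\phi_d)\le\tfrac12\min_{\phi\in\mathcal D_n}\{a(\phi)+b_d(\phi)\}+o(1).$$

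Restrict the minimum to a fixed finite set containing zero. The ergodic theorem then applies uniformly for bounded $d$, and the limit is continuous in $d$. Average over $d$ using weak continuity, let the finite set increase to $\mathcal D$, and apply Lemma 5.4. We obtain

$$\limsup_n\ \sup_{|z-\tau_n|\le2n^{-3/4}}E\big[b_d(\hat\phi_d)\mid z,\epsilon\big]\le\rho(\tau)\quad\text{a.s.} \tag{5.10}$$

The quantities on the left are uniformly bounded.

Fix $\rho_1\in(\rho(\tau),1)$. Given $\epsilon$ and the ordered $z$ values, the $\ell_i^*$ are independent. By (5.10), the conditional means of $e^{-\ell_i^*/2}$ are eventually at most $\rho_1$. So, outside an event of probability at most $\sum_{i\ge m}\rho_1^{i/2}+o(1)$,

$$\exp(-\ell_1^*-\dots-\ell_i^*)\le\rho_1^i\quad\text{for all }i\ge m. \tag{5.11}$$

The same argument bounds the tails of $Z$. In particular, $\int(1+y^2)Z(y)\,dy<\infty$ almost surely.

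*Step 3: finitely many observations.* Given $\eta>0$, choose $\varphi\in\mathcal D$ with $\mathcal M(\varphi)<2\rho(\tau)+\eta$ for the pair $(P_0^\tau,P_1^\tau)$. By Assumption 4.3, the corresponding inequality holds for all $z$ near $\tau$.

For such $z$, consider the laws of $(d,t,\epsilon)$ and of the same triple with $d$ added to $\epsilon_t$. Here $t$ is uniform on $\{1,\dots,n\}$. By stationarity, their affinity is $\rho(z)$. Consider the two statistics

$$\Phi_1(d,t,\omega)=\varphi(d,\omega^{[t]}),\qquad\Phi_2(d,t,\omega)=\hat\phi_d[\omega](\omega^{[t]}).$$

By (5.9), shifting one coordinate of $\omega$ changes the fitted function by $o(1)$. Hence

$$\mathcal M(\Phi_2)=E\{a(\hat\phi_d)+b_d(\hat\phi_d)\}+o(1).$$

This is a stability argument in the spirit of Bousquet and Elisseeff (2002), and it needs no mixing. By (5.10), both statistics have $\mathcal M\le2\rho(z)+\eta$ for large $n$ and all local $z$.

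Call two random variables *close* if their difference tends to zero in probability as $n\to\infty$ and then $\eta\to0$. Put $\varphi_i=\varphi(d_i,\epsilon^{[t_i]}+d_ie_0)$. By Lemma 5.4, $e^{-\ell_i^*}$ and $e^{-\varphi_i}$ are close to the same likelihood ratio, whose mean is at most one. Likewise, $e^{-\varphi}$ is close to $1/\lambda$ under $P_1^\tau$.

For fixed $\varphi$ and $m$, the vector $(y_i,\varphi_i)_{|i|\le m}$ converges in law to the Poisson points together with $\varphi$ evaluated at their marks. This follows from the ergodic theorem, since the times are independent and uniform. Letting $\eta\to0$ shows that $(y_i,e^{-\ell_i^*})$ converge jointly to the points and factors of $Z$.

By (5.11) and the bound $Ey_i^2\le Ci^2$, indices beyond $m$ contribute negligibly to the mass and first moment as $m\to\infty$. Put $\bar Z=Z/\int Z$. We conclude that

$$n(\hat\tau_j-\tau_n)\Rightarrow\zeta,\qquad\hat\Pi_j(-\infty,\tau_n]\Rightarrow\int_{-\infty}^0\bar Z(y)\,dy .$$

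*Step 4: coverage.* Let $\Pi_y$ be the law of the marked process when the marks change at $y$. The normalized likelihood $\bar Z$ is a shift-equivariant function of the marked points. The laws $\Pi_0$ and $\Pi_y$ differ only in the marks between $0$ and $y$, so

$$\bar Z(y)\,d\Pi_0=\bar Z(0)\,d\Pi_y .$$

Let $F(\bar Z,y)\ge0$ be invariant under simultaneous shifts of its two arguments. Then $E[F(\bar Z,y)\bar Z(y)]=E[F(\bar Z,0)\bar Z(-y)]$. Integrating over $y$ gives

$$E\int F(\bar Z,y)\bar Z(y)\,dy=EF(\bar Z,0). \tag{5.12}$$

Taking for $F$ any function of $\int_{-\infty}^y\bar Z$ shows that $\int_{-\infty}^0\bar Z$ is uniform on $(0,1)$. This proves (i).

*Step 5: the lower bound.* Given the covariates, let $\mathbb P_i$ be the law of the responses when the threshold lies between $z_{(i)}$ and $z_{(i+1)}$. The true law is $\mathbb P_0$.

With probability tending to one, $t_1,\dots,t_m$ are farther from each other, and from the ends of the sample, than the range of $\varphi$. Then $\varphi_i$ is the function of the data obtained by applying $\varphi$ at time $t_i$ to the residuals of model $\mathbb P_i$. These residuals are distributed as $\epsilon$ under $\mathbb P_i$, and as $\epsilon$ shifted by $d_i$ at time $t_i$ under $\mathbb P_{i-1}$.

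By Lemma 5.4, the measure $\mathbb P_i-e^{-\varphi_i}\mathbb P_{i-1}$, restricted to $\{\varphi_i\ge-A\}$, has expected total variation at most $e^{A/2}\sqrt{6\eta}$. Now

$$\mathbb P_m-e^{-\varphi_1-\dots-\varphi_m}\mathbb P_0=\sum_{i=1}^me^{-\varphi_{i+1}-\dots-\varphi_m}\big(\mathbb P_i-e^{-\varphi_i}\mathbb P_{i-1}\big).$$

On the event $\{\min_{i\le m}\varphi_i\ge-A\}$, this has expected total variation at most $me^{mA}\sqrt{6\eta}$. The complement of that event has probability at most $3me^{-A/2}$ under the true law. So the density of the absolutely continuous part of $\mathbb P_m$ with respect to $\mathbb P_0$ is close to $e^{-\varphi_1-\dots-\varphi_m}$.

By Step 3, the jump points and values of the true likelihood ratio $y\mapsto dP_{\vartheta+y}/dP_\vartheta$ converge on bounded intervals to those of $Z$.

Give $\vartheta$ the uniform prior on $[-A,A]$. The maximal risk is at least the Bayes risk, which is the prior average of the expected posterior variance. Under $P_\vartheta$, this variance converges in law to the variance of the density proportional to $Z$ on $[-A-\vartheta,A-\vartheta]$.

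Write $\vartheta=As$ and apply Fatou's lemma, first as $n\to\infty$ and then as $A\to\infty$. The resulting lower bound is $E\int(y-\zeta)^2\bar Z(y)\,dy$, which equals $E\zeta^2$ by (5.12). This proves (ii). ∎

## 6. Concluding Remarks

The right penalty for least squares depends on the tails of the errors. In our setting, the penalty for the statistic (2.3) does not. To first order it is $\ln(1/|J|)$ for every ergodic error process, and it attains the boundary for short level shifts that applies when the process is known. Under Assumption 4.3, ignorance of the process costs nothing asymptotically in locating a jump either.

The bound on overestimation is uniform over all error sequences. The other results hold for each fixed process, and we give no rate of convergence for them.

Independence of the covariates over time is used throughout, so the results do not cover segmentation by time itself or lagged responses as covariates. Dependent covariates, a growing number of thresholds and a fast implementation remain open.
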